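# Sharp Asymptotic Limits for Bias-Aware Inference under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how short a fixed-length confidence interval (CI) for one regression coefficient can be when the $k$ control coefficients are bounded in a norm that is invariant to permutations and sign changes. The controls and errors are independent Gaussians with known variances, the propensity score $R^2$ is bounded away from one, $k/n\to\infty$, and $\log k=o(n)$. We give an asymptotically exact formula for the minimax length, valid when the optimal bias bound vanishes and exceeds $n^{-1/2}$ by less than any power of $k/n$. An estimator that uses neither the norm nor its bound comes arbitrarily close to the formula. The $\ell_1$ estimator of Armstrong, Kolesár and Kwon, with square-root lasso tuning and a new critical value, comes within 5% of it for every such norm. For a fixed $\ell_1$ bound, their original CI is asymptotically minimax, constant included. For a fixed $\ell_p$ bound with $1<p<2$, it can be shortened by a diverging factor if coverage is averaged over the design.

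## 1 Introduction

Consider inference on $\beta$ from $n$ observations on the regressions

$$Y=w\beta+Z\gamma+\varepsilon,\qquad w=Z\delta+v, \tag{1}$$

where $Z$ has $k>n$ columns and $\operatorname{Pen}(\gamma)\le C$. Armstrong, Kolesár and Kwon (2020, henceforth AKK) instrument $w$ with the residual from a penalized regression of $w$ on $Z$, and widen the CI to allow for the worst-case bias. Among 95% CIs that are valid conditional on $X=(w,Z)$, theirs is at least 71.7% efficient.

AKK also ask whether one can do better by averaging coverage over a Gaussian design. For a fixed $\ell_1$ bound and $k\ge n^{1+c}$, their Theorem 4.4 shows that the rate $\sqrt{(\log k)/n}$ cannot be improved. That result does not determine the constant or cover other penalties, and it leaves smaller $k$ as a conjecture.

We determine the limit of such improvements under the same design, with $\|\delta\|_2$ bounded. Normalize the error variances to one, and let $k/n\to\infty$ with $\log k=o(n)$. Under a growth condition on the bias, we obtain the minimax half-length $R^*$ up to a factor $1+o(1)$, for every norm that is invariant to permutations and sign changes. For a fixed bound on $\|\gamma\|_p$, with $1/p+1/q=1$, the formula reads

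$$R^*\sim C\,(2q)^{-1/q}\left(\frac{2\log(k/n)}{n}\right)^{1/p-1/2}. \tag{2}$$

For $p=1$, the factor $(2q)^{-1/q}$ is one, and (2) holds however slowly $k/n$ diverges. For $1<p<2$, the upper bound in (2) needs no further condition, and the lower bound holds if $k$ grows faster than every power of $n$.

The bound is approached by using the residual from a best-subset propensity score regression as the instrument. A square-root lasso residual, which belongs to AKK's $\ell_1$ family, loses less than 5%. Neither instrument depends on $\operatorname{Pen}$ or $C$. In this model, the penalty is therefore needed only for the critical value.

Our results connect to three literatures. The first gives lower bounds for a single coefficient under sparsity (Cai and Guo, 2017; Javanmard and Montanari, 2018) and approximate sparsity (Bradic et al., 2019). Like AKK's Theorem 4.4, these bounds hold up to constants. The second gives sharp constants for estimating a whole sparse vector (Su and Candès, 2016; Guo et al., 2024), in the regime where the sparsity is negligible relative to $n/\log(k/n)$. Our least favorable vectors for $1<p<2$ have sparsity of exactly that order.

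The third is compressed sensing and coding. The order of (2) is familiar there, as is the gap between guarantees for all vectors at once and for each fixed vector (Cohen, Dahmen and DeVore, 2009). Our prior is a sparse superposition code (Joseph and Barron, 2012, 2014), placed on the undecodable side of a threshold like the one in Reeves, Xu and Zadik (2019). We analyze it by a soft-covering argument (Wyner, 1975; Steinberg, 1998; Hayashi, 2006). What we add is a transfer of this argument to inference on $\beta$ that loses no constant, together with matching estimators.

Section 2 defines the estimators and the length formula. Section 3 shows that the formula is sharp. Section 4 compares it with AKK's conditional CIs. Proofs are in the appendix.

## 2 Method

### 2.1 Setup

In (1), the entries of $Z$, $v$ and $\varepsilon$ are independent $\mathcal N(0,1)$. Other known error variances reduce to this case by rescaling. The parameter space is

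$$\Theta=\{(\beta,\gamma,\delta):\beta\in\mathbb R,\ \gamma\in\Gamma,\ \|\delta\|_2\le D\},\qquad \Gamma=\{\gamma:\operatorname{Pen}(\gamma)\le C\}.$$

Here $\operatorname{Pen}$ is a norm on $\mathbb R^k$ that is invariant to permutations and sign changes of the coordinates. We allow $k$, $\operatorname{Pen}$ and $C>0$ to depend on $n$, and we fix $D\ge1$ and $\alpha\in(0,1/2)$. The minimax half-length is

$$R^*=\inf\Big\{t:\ \inf_\Theta P(|\hat\beta-\beta|\le t)\ge1-\alpha\ \text{ for some estimator }\hat\beta\Big\},$$

where probabilities are taken over both $X$ and $Y$. Put

$$L=\log(k/n),\qquad N=\frac{n}{2L}.$$

**Assumption 2.1.** $k/n\to\infty$ and $\log k=o(n)$. Equivalently, $L\to\infty$ and $N\to\infty$.

Let $\operatorname{cv}_\alpha(b)$ be the $1-\alpha$ quantile of $|\mathcal N(b,1)|$. A normal estimator with absolute bias $b$ and standard deviation $s$ requires the half-length $\chi(b,s)=s\operatorname{cv}_\alpha(b/s)$.

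### 2.2 Estimators and CIs

Both of our estimators have AKK's form $\hat\beta=\tilde w'Y/\tilde w'w$, set to zero if the denominator vanishes. Fix $\eta\in(0,1)$. Let $H_S$ be the projection onto the columns $Z_S$, let $\operatorname{RSS}(S)=\|(I-H_S)w\|_2^2$, and let $\bar s=\lceil\sqrt{nN}\rceil$.

The estimator $\hat\beta_{\rm sub}$ uses $\tilde w=(I-H_{\hat S})w$, where

$$\hat S\in\arg\min_{|S|\le2\bar s}\ \log\operatorname{RSS}(S)+(1+\eta)|S|/N. \tag{3}$$

This criterion is a variant of the extended BIC (Chen and Chen, 2008). The estimator $\hat\beta_{\rm las}$ uses $\tilde w=w-Z\hat\pi$, where $\hat\pi$ is the square-root lasso of Belloni, Chernozhukov and Wang (2011):

$$\hat\pi\in\arg\min_\pi\ \|w-Z\pi\|_2+\lambda\|\pi\|_1,\qquad\lambda=(1+\eta)\sqrt{2L}. \tag{4}$$

To define the half-length, for $r\in[0,1]$ let

$$\mathcal X(r)=\big\{x\in\mathbb R^k:\ \|x_A\|_2^2\le\min\{r,\,1-e^{-|A|/N}\}\ \text{ for all }A\subseteq\{1,\dots,k\}\big\},$$

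and set

$$B(r)=\max_{\gamma\in\Gamma,\ x\in\mathcal X(r)}\gamma'x,\qquad \bar B=B(1),\qquad \Lambda=\max_{0\le r\le1}\sqrt{1-r}\;\chi\big(B(r),n^{-1/2}\big). \tag{5}$$

To interpret (5), think of $x$ as the vector of correlations between the instrument and the controls, with $\|x\|_2^2=r$. An instrument that retains all of $v$ has variance $1/(1-r)$. It yields bias $\sqrt{1-r}\,\gamma'x$ and standard deviation $\sqrt{(1-r)/n}$.

Adding a set $A$ of controls to the propensity score regression raises the log likelihood by $-\frac n2\log(1-\|x_A\|_2^2)$, while searching for $A$ costs about $|A|L$. The set $\mathcal X(r)$ consists of the patterns of confounding for which no such search pays.

## 3 Theoretical properties

### 3.1 Efficiency among all procedures

Our main result is a lower bound. It applies to all estimators, linear or not.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and fix $\eta\in(0,1/7)$. If $\bar B\to0$ and $n\bar B^2\le(k/n)^{\eta^2/4}$ for large $n$, then*

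$$\limsup_{n\to\infty}\ \sup_{\hat\beta}\ \inf_\Theta\ P\big(|\hat\beta-\beta|\le(1-7\eta)\Lambda\big)<1-\alpha.$$

The matching upper bound needs no condition on $\bar B$.

**Theorem 3.2.** *Suppose Assumption 2.1 holds, and fix $\eta\in(0,1)$. For large $n$, both*

$$\hat\beta_{\rm sub}\pm(1+\eta)\Lambda\qquad\text{and}\qquad\hat\beta_{\rm las}\pm1.049(1+\eta)\Lambda$$

*have coverage at least $1-\alpha$ over $\Theta$.*

Since $\eta$ is arbitrary, the two theorems identify the minimax length.

**Corollary 3.1.** *Suppose Assumption 2.1 holds, and that*

$$\bar B\to0\qquad\text{and}\qquad\log(1+n\bar B^2)=o(\log(k/n)). \tag{6}$$

*Then $R^*/\Lambda\to1$.*

The corollary covers the cases in which variance dominates, bias dominates, or the two are comparable. The formula does not depend on $D$. Problem (3) is combinatorial, but the convex problem (4) costs less than 5% in length once $\eta$ is small. We do not claim that the factor 1.049 is sharp.

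**Remark 3.1 (Variable-length CIs).** Theorem 3.1 also excludes any valid CI whose half-length is at most $(1-7\eta)\Lambda$ with probability tending to one uniformly over $\Theta$: apply the theorem to its midpoint. The theorem does not address expected length at a particular parameter value.

### 3.2 Constants under $\ell_p$ norms

**Corollary 3.2.** *Suppose Assumption 2.1 holds, $\operatorname{Pen}(\gamma)=\|\gamma\|_p$, and $C$ is fixed.*

*(i) If $p=1$, then $R^*\sim\Lambda\sim C\sqrt{2\log(k/n)/n}$.*

*(ii) If $1<p<2$, then $\Lambda\sim C(2q)^{-1/q}N^{1/2-1/p}$ and $\limsup R^*/\Lambda\le1$. If also $\log k/\log n\to\infty$, then $R^*\sim\Lambda$.*

In part (ii), the least favorable correlations decay exponentially, $x_j^2\approx e^{-j/N}/N$, until their sum reaches $r=1-4^{-1/q}$. This is the power allocation that Joseph and Barron (2014) use to approach the capacity of the Gaussian channel.

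For polynomial $k$ in part (ii), Theorem 3.1 still gives $R^*\ge(1-7\eta)\Lambda$ for large $n$ when $k\ge n^{1+4/\eta^2}$. We do not determine the exact constant at a fixed polynomial growth rate.

## 4 Comparison with conditional CIs

Under an $\ell_p$ bound, the half-length of AKK's CI is

$$R_{\rm CI}=\min_{a:\,a'w=1}\chi\big(C\|Z'a\|_q,\|a\|_2\big).$$

**Theorem 4.1.** *The following hold uniformly over $\|\delta\|_2\le D$.*

*(i) If $p=1$ and Assumption 2.1 holds, then $R_{\rm CI}\le(1+o_P(1))\Lambda$.*

*(ii) If $p=1$ and $n\le k=O(n)$, then $R_{\rm CI}=O_P((1+C)/\sqrt n)$.*

*(iii) If $1<p\le2$ and Assumption 2.1 holds, then $R_{\rm CI}\ge(1-o_P(1))\,Ck^{1/q}/\sqrt{n(1+D^2)}$.*

For a fixed $\ell_1$ bound, part (i) and Corollary 3.2 show that AKK's CI has asymptotic minimax efficiency one. Nothing is gained at first order from nonlinear estimators, from knowing the distribution of the controls, or from giving up conditional coverage.

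For a fixed $\ell_p$ bound with $1<p<2$, part (iii) shows that $R_{\rm CI}/R^*$ grows at least as fast as $(k/n)^{1/q}L^{1/2-1/p}$. The conditional CI shrinks only if $k=o(n^{q/2})$, whereas those in Theorem 3.2 shrink throughout Assumption 2.1. The difference arises because conditional coverage must protect against a $\gamma$ chosen after seeing $X$.

**Remark 4.1 (AKK's conjecture).** AKK conjecture that the optimal $\ell_1$ rate lies between $n^{-1/2}$ and $\sqrt{(\log k)/n}$ when $k/n$ tends to a constant above one or diverges slowly. For fixed $C$, our results identify it as $\sqrt{\log(ek/n)/n}$, since the lower bound $n^{-1/2}$ is immediate when $k/n$ is bounded.

The rate is the same in their version of the model, which also bounds $\|\delta\|_1$ and the sparsity, provided that $L$ replaces $\log k$ in their sparsity bound. The upper bound is Theorem 4.1. For the lower bound, take $\nu^2=L/(8n)$ in the proof of their Theorem 4.4. The exponent in their chi-square bound is then $O(\sqrt{n/k})$, and the separation is at least $C\nu/4$. Our exact constant is claimed only for $\Theta$.

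## Appendix A Proofs

### A.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $G$ for a standard normal variable, and $I(\cdot\,;\cdot)$ for mutual information.

The function $\chi$ is homogeneous of degree one and nondecreasing in both arguments. It satisfies $\chi(b,s)\ge\max\{b,z_{1-\alpha/2}s\}$ and $\chi(b+b',s)\le\chi(b,s)+b'$. Since $\Phi(-a-c)\le e^{-c^2/2}\Phi(-a)$ for $a,c\ge0$,

$$P(|b+sG|>t+cs)\le e^{-c^2/2}P(|b+sG|>t)\qquad\text{for }t\ge b\ge0. \tag{7}$$

For $r\ge1/2$, we have $\mathcal X(r)\subseteq\sqrt{2r}\,\mathcal X(1/2)$ and $2r(1-r)\le1/2$. Hence the maximum defining $\Lambda$ is attained at some $r\le1/2$, and

$$\Lambda\ge\max\{\bar B/2,\ z_{1-\alpha/2}/\sqrt n\}. \tag{8}$$

Since $1-e^{-t}\ge\min\{t,1\}/2$,

$$\gamma'y\le\sqrt2\,\bar B\max\{\|y\|,\sqrt N\|y\|_\infty\}\qquad\text{for }\gamma\in\Gamma,\ y\in\mathbb R^k. \tag{9}$$

We use three standard facts.

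**(F1)** With probability at least $1-2e^{-t^2/2}$, the singular values of an $n\times j$ standard Gaussian matrix, $j\le n$, lie within $\sqrt j+t$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13).

**(F2)** For $y\in(0,1]$, $P(\chi^2_j\le jy)\le(ye^{1-y})^{j/2}$, and

$$P(\operatorname{Beta}(a,b)\le y)\le y^a\Big(\frac{a+b}a\Big)^a\Big(\frac{a+b}b\Big)^b.$$

The first is the Chernoff bound. The second follows from Dasgupta and Gupta (2003, Lemma 2.2).

**(F3)** Let $\xi$ be a random vector, and let $\xi'\sim\mathcal N(0,I)$ be independent of it. For $\varrho\in[0,1]$, the Kullback–Leibler divergence of $\varrho\xi+\sqrt{1-\varrho^2}\,\xi'$ from $\mathcal N(0,I)$ is at most $\varrho^2$ times that of $\xi$. This is the entropy-decay form of the Gaussian log-Sobolev inequality (Bakry, Gentil and Ledoux, 2014, Chapter 5).

### A.2 Proof of Theorem 3.1

We construct a prior under which $Z\gamma$ looks like a multiple of $w$ plus noise that is independent of $X$. Throughout, $n$ is large.

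**Step 1: the prior.** Let $r\le1/2$ attain $\Lambda$, and let $(\gamma^*,x^*)$ attain $B(r)$. By symmetry, we may take both vectors nonnegative and nonincreasing. Put $\ell=\lceil\eta N\rceil\le2\eta N$.

Define $\bar\gamma\in\Gamma$ by replacing the first $\ell$ entries of $\gamma^*$ with their average. Define $\bar x$ by raising the first $\ell$ entries of $x^*$ to $N^{-1/2}$. Both vectors remain nonincreasing, and $\bar\gamma'\bar x=\gamma^{*\prime}\bar x\ge B(r)$. If $A$ contains $t_1N$ of the first $\ell$ indices and $t_2N$ others, then

$$\|\bar x_A\|^2\le t_1+1-e^{-t_2}\le e^{t_1}(1-e^{-t_1-t_2})\le e^{2\eta}(1-e^{-|A|/N}).$$

Let

$$m=\lceil ne^{\eta^2L/2}\rceil,\qquad M=\lceil e^{(1-\eta)L}\rceil,\qquad k'=k-mM+m.$$

Then $mM=o(k)$. Let $g$ and $x$ consist of the first $k'$ entries of $\bar\gamma$ and of $\sqrt{1-6\eta}\,\bar x$. By monotonicity, $g'x\ge(k'/k)\sqrt{1-6\eta}\,B(r)$. Also,

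$$\|x_A\|^2\le(1-4\eta)(1-e^{-|A|/N}),\qquad\|x\|^2\le(1-6\eta)(r+2\eta)\le\tfrac12. \tag{10}$$

Set $T=1/(1-\|x\|^2)$, $d=\sqrt T\,x$, $b=g'x/\sqrt T$ and $s=1/\sqrt{nT}$. Then $1+\|d\|^2=T\le2$. Since $1/T\ge(1-4\eta)(1-r)$,

$$\chi(b,s)\ge(1-6\eta)\Lambda. \tag{11}$$

Applying (9) to $\bar\gamma$, with $y$ the indicator of the first $\ell$ indices, gives $\sqrt N\|\bar\gamma\|_\infty\le\sqrt2\bar B/\eta$. Applying it with $y=\bar\gamma$ then gives $\|\bar\gamma\|\le\sqrt2\bar B/\eta$. With $\kappa^2=\eta^3/(16\bar B^2)\to\infty$, it follows that

$$\kappa^2\|g_A\|^2\le\tfrac\eta8\min\{1,|A|/N\}. \tag{12}$$

Draw $(\delta,\gamma^\circ)$ as follows. Split the first $mM$ columns into $m$ sections of size $M$. Independently in each section $l$, select one column uniformly, give it the coefficients $(d_l,g_l)$, and give the other columns zero coefficients. Assign the pairs $(d_j,g_j)$, $m<j\le k'$, to the remaining columns, multiplying each pair by an independent random sign.

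Every draw satisfies $\pm\gamma^\circ\in\Gamma$, $\|\delta\|\le1$ and $\delta'\gamma^\circ=bT$. Hence

$$U=Z\gamma^\circ-bw$$

is independent of $w$ and distributed as $\mathcal N(0,\tau^2I)$. Here $\tau^2\le\|g\|^2$ does not depend on the draw. By (12), $\kappa^2\tau^2\le1$, so $\tau\to0$.

**Step 2: soft covering with an amplified outcome.** Let $W=(w,\ \kappa Z\gamma^\circ+\varepsilon)$, whose rows are i.i.d. Gaussian under the prior. We show that

$$I(W;Z)\le3\eta^{-1}ne^{-\eta^2L/2}. \tag{13}$$

First consider the matrix $Z^{(1)}$ of the first $mM$ columns. For $S\subseteq\{1,\dots,m\}$, let $Z_S^*$ collect the selected columns of the sections in $S$, and let $\mathcal R_S=p(W\mid Z^*_S)/p(W)$.

The ratio $p(W\mid Z^{(1)})/p(W)$ is an average of $M^m$ likelihood ratios, one for each candidate selection. Condition on the true selection, its columns, and $W$. The unselected columns are still independent standard normal. So a candidate that agrees with the truth exactly on $S$ has conditional expected likelihood ratio $\mathcal R_S$. There are at most $M^{m-|S|}$ such candidates. Jensen's inequality, used twice, and subadditivity of $y\mapsto y^\eta$ give

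$$I(W;Z^{(1)})\le E\log\sum_SM^{-|S|}\mathcal R_S\le\frac1\eta\log\sum_SM^{-\eta|S|}E\mathcal R_S^\eta. \tag{14}$$

Let $\varrho_1,\varrho_2$ be the canonical correlations between a row $(W_1,W_2)$ of $W$ and the corresponding row $z_S$ of $Z_S^*$. Factoring the covariance determinants gives

$$J_S:=-\sum_i\log(1-\varrho_i^2)=-\log(1-\|x_S\|^2)+\log\frac{\operatorname{var}(W_2\mid W_1)}{\operatorname{var}(W_2\mid W_1,z_S)}.$$

Put $t=|S|/N$. By (10) and convexity, the first term is at most $(1-4\eta)t$. In the second term, the denominator is at least one. The numerator exceeds the denominator by $c'(I-x_Sx_S')^{-1}c$, where $c=\kappa(g_S-(g'x)x_S)$. By (10) and (12), this excess is at most $2\|c\|^2\le\eta t$. Thus $J_S\le(1-3\eta)t$.

The log likelihood ratio of one canonical pair is distributed as $-\frac12\log(1-\varrho^2)+\frac\varrho2(G_1^2-G_2^2)$, with $G_1,G_2$ independent standard normal. Since $1-\eta^2\varrho^2\ge(1-\varrho^2)^{\eta^2}$,

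$$E\mathcal R_S^\eta=\prod_i\big[(1-\varrho_i^2)^{\eta}(1-\eta^2\varrho_i^2)\big]^{-n/2}\le e^{n\eta(1+\eta)J_S/2}\le e^{\eta(1-2\eta)|S|L}.$$

The last sum in (14) is therefore at most $(1+e^{-\eta^2L})^m$, so that $I(W;Z^{(1)})\le2\eta^{-1}ne^{-\eta^2L/2}$.

Now add the remaining columns one at a time, using the chain rule. Let $Z_j$ denote the column carrying $h_j=(d_j,\kappa g_j)'$. It is independent of the other columns, the other signs and the selections, so conditioning on all of these can only increase its term. That term is thus at most the expected divergence of $\frac12\mathcal N(Z_jh_j',I)+\frac12\mathcal N(-Z_jh_j',I)$ from $\mathcal N(0,I)$. With $a=\|h_j\|^2\|Z_j\|^2$, the divergence equals

$$-a/2+E\log\cosh(a+\sqrt a\,G)\le a^2/2,$$

because $\log\cosh y\le y^2/2$. Its expectation is at most $\frac32n^2\|h_j\|^4$. The numbers $\|h_j\|^2$ are nonincreasing and sum to at most 2, so $\sum_{j>m}\|h_j\|^4\le4/m$. These columns contribute at most $6n^2/m\le6ne^{-\eta^2L/2}$ in total. This proves (13).

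**Step 3: removing the amplification.** The bound (13) need not tend to zero, but the actual outcome carries a much weaker signal. Since $\kappa U+\varepsilon$ is a function of $W$ and is independent of $w$,

$$I(\kappa U+\varepsilon;X)=I(\kappa U+\varepsilon;Z\mid w)\le I(W;Z).$$

Jointly with $X$, the vector $U+\varepsilon$ has the same law as $(\kappa U+\varepsilon)/\kappa$ plus independent $\mathcal N(0,(1-\kappa^{-2})I)$ noise. After standardizing, this is the map in (F3) with

$$\varrho^2=\frac{1+\kappa^2\tau^2}{\kappa^2(1+\tau^2)}\le\frac2{\kappa^2}.$$

Both standardized vectors are marginally $\mathcal N(0,I)$. Applying (F3) conditionally on $X$ and averaging yields

$$I(U+\varepsilon;X)\le\frac2{\kappa^2}I(W;Z)\le96\,\eta^{-4}\,n\bar B^2(k/n)^{-\eta^2/2}\to0. \tag{15}$$

**Step 4: coverage.** Independently draw $\mu\sim\mathcal N(0,1)$ and a random sign $\zeta$. Set $\beta=\mu-\zeta b$ and $\gamma=\zeta\gamma^\circ$, so that $Y=\mu w+\zeta U+\varepsilon$.

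Let $Q$ be the law of $(\mu,\zeta,X,Y)$ when $\zeta U+\varepsilon$ is replaced by an independent $\mathcal N(0,(1+\tau^2)I)$ vector. The divergence of the true law from $Q$ is the left side of (15). By Pinsker's inequality, it suffices to bound coverage under $Q$.

Under $Q$, the sign $\zeta$ is independent of $(\mu,X,Y)$. The posterior of $\mu$ is normal with variance $\hat s^2=(1+\|w\|^2/(1+\tau^2))^{-1}$, and $\hat s/s\to1$ in probability.

Let $t=(1-7\eta)\Lambda$. If $t<b$, an interval of half-length $t$ contains at most one of $\mu\pm b$, so its coverage is at most $1/2$. If $t\ge b$, an interval centered at distance $\xi$ from the posterior mean has posterior coverage

$$\frac12\sum_{a\in\{t-b,\,t+b\}}\Big[\Phi\Big(\frac{a+\xi}{\hat s}\Big)+\Phi\Big(\frac{a-\xi}{\hat s}\Big)\Big]-1,$$

where both values of $a$ are counted even if $b=0$. Each bracket is largest at $\xi=0$. Coverage is therefore at most $P(|b+sG|\le t)+o(1)$. By (8) and (11), $t+cs\le\chi(b,s)$ for $c=\eta z_{1-\alpha/2}$. By (7), coverage is then at most $1-\alpha e^{c^2/2}+o(1)$. In both cases it stays bounded below $1-\alpha$. ∎

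### A.3 Proof of Theorem 3.2

It suffices to argue along an arbitrary sequence of parameters in $\Theta$. Note that $N=o(\bar s)$ and $\bar s=o(n)$. Uniformly over $j\le2\bar s$,

$$\binom kj\le(ek/j)^j=\exp\{nj/(2N)+o(n)\}. \tag{16}$$

The main step is to show that neither regression absorbs a nonnegligible share of $v$.

**Lemma A.1.** *Let $V$ be a subspace of dimension at most $\bar s+1$ that depends on the data only through $Z$, and let $H_V$ be the projection onto it. Both residuals satisfy*

$$\|(I-H_V)\tilde w\|^2\ge n(1-o_P(1)).$$

*Moreover, there is a constant $K$ such that $|\hat S|\le KN$ with probability tending to one.*

*Proof.* Let $S_0$ index the $\bar s$ largest $|\delta_j|$. Then $\delta_j^2\le D^2/\bar s$ for $j\notin S_0$.

*Best subset.* For fixed $S$, $\operatorname{RSS}(S)$ is distributed as $(1+\|\delta_{S^c}\|^2)\chi^2_{n-|S|}$. By (F2) and (16), with probability tending to one,

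$$\log(\operatorname{RSS}(S)/n)\ge-3-(1+\eta/2)|S|/N\qquad\text{for all }|S|\le2\bar s. \tag{17}$$

Comparing $\hat S$ with the empty set in (3) gives $|\hat S|\le KN$, where $K=2(3+\log(2+D^2))/\eta$.

For $|S|\le KN$, write $S_1=S\cap S_0$ and $S_2=S\setminus S_0$. The matrix $Z_{S_2}$ is independent of $(Z_{S_1},\,w-Z_{S_2}\delta_{S_2})$. Hence

$$\operatorname{RSS}(S)=F_S\,\|(I-H_{S_1})(w-Z_{S_2}\delta_{S_2})\|^2,\qquad F_S\sim\operatorname{Beta}\Big(\frac{n-|S|}2,\frac{|S_2|}2\Big),$$

with $F_S=1$ if $S_2$ is empty. There are at most $2^{\bar s}=e^{o(n)}$ choices of $S_1$. By (F2) and (16), for each fixed $c>0$, the probability that $\log F_S<-|S_2|/N-c$ for some such $S$ is at most $e^{-cn/2+o(n)}$.

Next, $\|Z_{S_2}\delta_{S_2}\|^2$ is a $\chi_n^2$ variable times $\|\delta_{S_2}\|^2\le KND^2/\bar s=o(1)$. The maximum of $e^{O(n)}$ variables with the $\chi^2_n$ law is $O_P(n)$, so this term is uniformly $o_P(n)$. By (17), $\operatorname{RSS}(S_1)/n$ is bounded away from zero. Therefore, uniformly over $|S|\le KN$,

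$$\log\operatorname{RSS}(S)\ge\log\operatorname{RSS}(S_1)-|S_2|/N-o_P(1).$$

Comparing $\hat S$ with $\hat S\cap S_0$ in (3) now gives $|\hat S\setminus S_0|=o_P(N)$.

By (16), $\hat S\setminus S_0$ thus belongs, with probability tending to one, to a deterministic family of $e^{o(n)}$ sets of size $o(N)$. Take any $S_2$ in this family. Conditional on $Z$, the squared distance from $w$ to $V+\operatorname{span}(Z_{S_0\cup S_2})$ is noncentral chi-square with $n-o(n)$ degrees of freedom. It stochastically dominates the central one, so by (F2) its minimum over the family is at least $n(1-o_P(1))$. This minimum is a lower bound for $\|(I-H_V)\tilde w\|^2$.

*Square-root lasso.* Comparing with $\pi=0$ in (4) gives $\|\tilde w\|\le\|w\|$, $\|Z\hat\pi\|=O_P(\sqrt n)$ and $\|\hat\pi\|_1=O_P(\sqrt N)$.

Let $j=\lfloor N/8\rfloor$. By (F1) and (16), with probability tending to one, every $j$-column submatrix of $Z$ has its singular values in $[\sqrt n/2,\,3\sqrt n/2]$. Split $\hat\pi$ into blocks of size $j$ in decreasing order of magnitude. The Euclidean norms of the blocks after the first sum to at most $\|\hat\pi\|_1/\sqrt j$. So $\|Z\hat\pi\|/\sqrt n\ge\|\hat\pi\|/2-2\|\hat\pi\|_1/\sqrt j$, which shows that $\|\hat\pi\|=O_P(1)$.

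Let $\lambda'=(1+\eta/2)\sqrt{2L}$ and $\mathcal E=\operatorname{span}(w,Z_{S_0})$. We claim that

$$|y'Z\pi|\le\lambda'\|\pi\|_1+o_P(\sqrt n)\|\pi\|, \tag{18}$$

uniformly over unit vectors $y\in\mathcal E$ and over $\pi$ vanishing on $S_0$. Let $\psi(y)$ be the Euclidean distance from $Z_{S_0^c}'y$ to the cube $[-\lambda',\lambda']^{k-\bar s}$. It suffices to show that $\sup_y\psi(y)=o_P(\sqrt n)$. The function $\psi$ is convex, and the unit ball of $\mathcal E$ lies in the convex hull of $e^{O(\bar s)}$ points of norm $1+\eta/8$. So it suffices to bound $\psi$ at these points.

Condition on $(w,Z_{S_0})$, and fix such a point $y$. Then $Z_{S_0^c}'y$ is normal with covariance at most $\|y\|^2I$. Each entry of its mean is bounded by $\|y\|\,\|w-Z_{S_0}\delta_{S_0}\|D/\sqrt{\bar s}=o_P(\sqrt L)$. Since $E(|G|-a)_+^2\le e^{-a^2/2}$, with probability tending to one the conditional mean of $\psi(y)^2$ is at most $2ke^{-(1+\eta/4)^2L}=o(n)$ at every such point. Gaussian concentration for Lipschitz functions and a union bound add $O_P(\sqrt{\bar s})$ to the maximum of $\psi$. This proves (18). The same moment bound gives (18) for $y=v/\|v\|$, which is independent of $Z$.

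Write $\hat\pi=\hat\pi_1+\hat\pi_2$, with the parts supported on and off $S_0$. Let $y$ be the unit vector along $w-Z\hat\pi_1$. Optimality in (4) gives

$$\|w-Z\hat\pi_1\|-y'Z\hat\pi_2=y'\tilde w\le\|\tilde w\|\le\|w-Z\hat\pi_1\|-\lambda\|\hat\pi_2\|_1.$$

With (18), this yields $\sqrt L\|\hat\pi_2\|_1=o_P(\sqrt n)$. Applying (18) to $v/\|v\|$ then gives $v'Z\hat\pi_2=o_P(n)$. Also, $|v'Z\hat\pi_1|\le\|Z_{S_0}'v\|\|\hat\pi\|=o_P(n)$. Thus $v'\tilde w=n+o_P(n)$. Since $\|H_Vv\|=o_P(\sqrt n)$,

$$\|v\|\,\|(I-H_V)\tilde w\|\ge v'\tilde w-\|H_Vv\|\|\tilde w\|=n-o_P(n).\qquad∎$$

We now prove the theorem. Let $u=\tilde w/\|\tilde w\|$. For best subset, $u'w=\|\tilde w\|$. For the lasso, $\tilde w\ne0$ with probability tending to one by Lemma A.1, and the first-order conditions give

$$\|Z'u\|_\infty\le\lambda,\qquad u'w=\|\tilde w\|+\lambda\|\hat\pi\|_1\ge\|\tilde w\|. \tag{19}$$

Given $X$, the estimator is normal with absolute bias $b_X=|u'Z\gamma|/u'w$ and standard deviation $s_X=1/u'w$.

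**Step 1: representing the bias.** Let $A_0$ index the $\bar s$ largest $|\gamma_j|$, and let $\tilde\gamma$ be $\gamma$ with these entries set to zero. By (9), $\|\tilde\gamma\|_\infty\le\bar B\sqrt{2/\bar s}$. Put $\epsilon_n=(N/\bar s)^{1/4}\to0$. Let $f=\tilde\gamma/\|\tilde\gamma\|$ if $\|\tilde\gamma\|>\epsilon_n\bar B$, and $f=0$ otherwise. Define $x\in\mathbb R^k$ by

$$x_j=Z_j'u/\sqrt n\quad(j\in A_0),\qquad x_j=f_j\,(u'Zf)/\sqrt n\quad(j\notin A_0).$$

Then $u'Z\gamma/\sqrt n=\gamma'x+o_P(\bar B)$. Indeed, the difference is zero if $f\ne0$, and at most $\|Z\tilde\gamma\|/\sqrt n$ otherwise.

Let $V$ be the column space of $(Z_{A_0},Zf)$, and let $\hat r=\|H_Vu\|^2$. By (F1), this matrix has squared operator norm $n(1+o_P(1))$. Since $\|f\|_\infty^2\le2\epsilon_n^2/N$, we obtain, uniformly over $A\subseteq A_0$,

$$\|x\|^2\le(1+o_P(1))\hat r,\qquad\|x_A\|^2\le(1+o_P(1))\|H_Au\|^2,\qquad\max_{j\notin A_0}x_j^2=o_P(1/N). \tag{20}$$

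Lemma A.1 says that $(1-\hat r)\|\tilde w\|^2\ge n(1-o_P(1))$. Hence

$$s_X\le(1+o_P(1))\sqrt{\frac{1-\hat r}n},\qquad b_X\le(1+o_P(1))\sqrt{1-\hat r}\,|\gamma'x|+o_P(\bar B). \tag{21}$$

**Step 2: best subset.** With probability tending to one, $\hat S\cup A$ is admissible in (3) for every $A\subseteq A_0$. Then

$$\|(I-H_A)\tilde w\|^2\ge\operatorname{RSS}(\hat S\cup A)\ge e^{-(1+\eta)|A|/N}\|\tilde w\|^2,$$

so that $\|H_Au\|^2\le(1+\eta)(1-e^{-|A|/N})$.

Now take an arbitrary $A$, and put $t=|A|/N$. By (20), the indices outside $A_0$ add $o_P(1)\,t$ to $\|x_A\|^2$. This is $o_P(1)(1-e^{-t})$ uniformly over $t\le t_n$, if $t_n\to\infty$ slowly enough. For $t>t_n$, we use $\|x\|^2\le1+o_P(1)$ instead. It follows that $x\in(\sqrt{1+\eta}+o_P(1))\,\mathcal X(\hat r)$. By (8) and (21),

$$\chi(b_X,s_X)\le\big(\sqrt{1+\eta}+o_P(1)\big)\Lambda.$$

**Step 3: square-root lasso.** By (19) and (20), with probability tending to one, $\|x_A\|^2\le(1+\eta)^2\min\{|A|/N,\hat r\}$ for all $A$. If $\hat r=0$, then $x=0$. Otherwise put $r'=1-e^{-\hat r}\le\hat r$. Concavity of $1-e^{-t}$ gives $x\in(1+\eta)\sqrt{\hat r/r'}\,\mathcal X(r')$. Since $\hat r/r'\le e^{\hat r/2}$,

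$$\frac{(1-\hat r)\,\hat r}{(1-r')\,r'}\le(1-\hat r)e^{3\hat r/2}\le\frac{2\sqrt e}3<1.0485^2.$$

By (8) and (21), $\chi(b_X,s_X)\le(1.0485(1+\eta)+o_P(1))\Lambda$.

**Step 4: coverage.** In both cases, with probability tending to one, the stated half-length exceeds $\chi(b_X,s_X)$ by a fixed positive multiple of $\Lambda$. By (8) and (21), the excess is at least $cs_X$ for some fixed $c>0$. By (7), non-coverage is at most $\alpha e^{-c^2/2}+o(1)$, which is eventually below $\alpha$. ∎

### A.4 Proof of Corollary 3.2

By duality, $B(r)=C\max_{x\in\mathcal X(r)}\|x\|_q$. For $p=1$, this equals $C\min\{r,1-e^{-1/N}\}^{1/2}$. Bounding it by $C/\sqrt N$, and taking $r=1/N$ for the reverse inequality, shows that for any sequence $C$,

$$\Lambda\sim\chi(C/\sqrt N,n^{-1/2}). \tag{22}$$

For fixed $C$, $n\bar B^2\sim2C^2L$. So the bias dominates in (22) and (6) holds, which proves (i).

For $p>1$, let $\varphi(j)=\min\{r,1-e^{-j/N}\}$. Since $\varphi$ is concave, the vector with $x_j^2=\varphi(j)-\varphi(j-1)$ lies in $\mathcal X(r)$. Its squared entries weakly majorize those of every other element. As $q\ge2$, it maximizes $\|x\|_q$. A Riemann sum gives, uniformly in $r$,

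$$N^{q/2-1}\|x\|_q^q\to\int_0^{-\log(1-r)}e^{-qt/2}\,dt=\frac2q\big(1-(1-r)^{q/2}\big).$$

With $y=(1-r)^{q/2}$, it follows that

$$\sqrt{1-r}\,B(r)=CN^{1/2-1/p}\Big[\big(\tfrac2q\,y(1-y)\big)^{1/q}+o(1)\Big].$$

The leading term in brackets is largest at $y=1/2$, where it equals $(2q)^{-1/q}$. This bias dominates $n^{-1/2}$, which gives the formula for $\Lambda$. Finally, $\bar B\to0$, so (6) holds when $\log k/\log n\to\infty$. Theorem 3.2 and Corollary 3.1 complete the proof. ∎

### A.5 Proof of Theorem 4.1

For (i), use the lasso weights $a=u/u'w$. By (19) and Lemma A.1 with $V=\{0\}$, we have $\|a\|\le(1+o_P(1))/\sqrt n$ and $\|Z'a\|_\infty\le(1+\eta+o_P(1))/\sqrt N$. The claim follows from (22), since $\eta$ is arbitrary.

For (ii), append independent Gaussian columns with zero coefficients until there are $K_nn$ columns, where $K_n\to\infty$ slowly. This can only increase $R_{\rm CI}$. By (i), $\sqrt n\,R_{\rm CI}/(1+C)=O_P(\sqrt{\log K_n})$. Since $K_n$ may diverge arbitrarily slowly, the left side is $O_P(1)$.

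For (iii), $a'w=1$ implies $\|a\|\ge1/\|w\|$. By Hölder's inequality and (F1) applied to $Z'$,

$$\|Z'a\|_q\ge k^{1/q-1/2}\|Z'a\|\ge(1-o_P(1))\,k^{1/q}/\|w\|.$$

The claim follows from $\|w\|^2\le n(1+D^2)(1+o_P(1))$ and $\chi(b,s)\ge b$. ∎
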